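# Theseus in One Inequality: A Short Proof of the Maximum-Effort Equilibrium in Mobile Crowd Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile crowd sensing (MCS) platform sees the data that workers submit, but not the effort behind them. The *Theseus* mechanism of Jin, Su, and Nahrstedt pays each worker according to her agreement with a random peer. Its main theorem gives a *Bayesian Nash Equilibrium* (BNE) in which sufficiently capable workers exert *maximum effort* and all others drop out. The original proof solves an effort optimization problem and then examines participation in two cases. We replace both stages by *one inequality*, obtained by treating dropping out as one more noise level. The inequality proves the full theorem, bounds the loss from every deviation, and extends to nonlinear costs. We also show that the companion statement for incomplete information is false as printed, and prove it after changing one term in its hypotheses.

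## 1 Introduction

MCS systems estimate physical quantities from measurements taken by members of the public. Truth discovery algorithms can discount a poor measurement, but they cannot compensate for a crowd that has stopped trying. A platform therefore needs payments that reward effort without access to the ground truth.

Jin, Su, and Nahrstedt [1] designed Theseus for this purpose. Their central result [1, Theorem 1] says that the platform can choose a noise threshold and implement it in equilibrium. Workers who can meet the threshold sense as accurately as they can, and the rest stay away. The other complete information guarantees of [1] are statements about this equilibrium.

A worker appears to face two decisions, namely *whether* to sense and *how carefully*, and the proof in [1] treats them separately. They can be treated as one. Dropping out has the same payoff as sensing exactly at the threshold, so it can be placed at that point of the noise axis. The proposed strategy then becomes "choose the smallest available number", and a difference of squares shows that this is optimal.

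Our contributions are as follows.

- We prove [1, Theorem 1] under its original hypotheses with *one utility calculation and one inequality* (Theorem 1). The original argument is already elementary. The saving is that its optimization step and its participation case analysis both disappear.
- The same inequality yields a *quadratic loss* from deviating, *individual rationality*, and an extension to *costs that need be neither convex nor differentiable* (Corollaries 1 and 2).
- We give a *counterexample* to the incomplete information variant [1, Theorem 6], and prove a *corrected version* (Theorems 2 and 3).

## 2 Related Work

Scoring a report against that of a peer goes back to the peer prediction method of Miller, Resnick, and Zeckhauser [3]. Cai, Daskalakis, and Papadimitriou [4] pay a constant minus a multiple of a squared discrepancy. They use the fact that its expectation splits into the worker's own variance and a term that she cannot influence. That decomposition underlies both [1] and our proof. Chen, Ghavidel, Gupta, and Huang [5] elicit maximum effort with a related payment for general smooth costs. In [4] and [5], the platform selects the workers, whereas under Theseus they select themselves according to private ability.

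A second line of work studies threshold behavior in crowdsourcing, including Ghosh and Hummel [6], Witkowski, Bachrach, Key, and Parkes [7], and Liu and Chen [8]. Making the marginal worker indifferent is a standard way to construct such equilibria, and we claim no credit for it.

The closest work is [1], from which we take the model, the mechanism, and the statement of Theorem 1. Its proof is the simplest earlier one that we know. There is a journal follow-up [2], whose full text we have not examined. Our addition is to use the marginal worker's indifference to *label the outside option of every worker*, so that all equilibrium constraints become instances of one inequality.

## 3 Preliminaries

This section recalls the model of [1] and spells out the conventions that its calculations use.

### 3.1 System Overview

There are $S\ge 2$ workers and $M\ge1$ tasks. A participating worker $s$ chooses a noise level $\delta_s$ and submits a value $X_m^s$ for each task $m$. Given the workers' choices, her error $X_m^s-X_m^{\mathrm{truth}}$ has mean zero and variance $\delta_s^2$, and the errors of different workers are independent. The errors are Gaussian in [1], but we do not need this.

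### 3.2 Game Theoretic Model

Worker $s$ privately knows her *type* $\tau_s$, the lowest noise level that she can attain (written $\underline\delta_s$ in [1]). Types are i.i.d. on $[\underline\delta,\overline\delta]$, where $\underline\delta>0$, with a known density $f$ and distribution function $F$. Her available actions are
$$[\tau_s,\overline\delta_s]\cup\{\bot\}.$$
Choosing $\tau_s$ means *maximum effort*. Choosing $\bot$ means *dropping out*, which has utility zero. Sensing at level $z$ has utility equal to the payment minus the cost
$$C_s(z)=c_{s,2}-c_{s,1}z,\qquad c_{s,1},c_{s,2}>0 .$$

A strategy assigns an action to each type. For $F(t)>0$, we write
$$A(t)=\mathbb E[\tau_s^2\mid\tau_s\le t]=\frac1{F(t)}\int_{\underline\delta}^{t}u^2f(u)\,du .$$

### 3.3 Design Objectives

**Definition 1 (BNE).** A strategy profile is a BNE if no worker, whatever her type, can raise her expected utility by changing her action while the others keep their strategies.

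**Definition 2 (Individual Rationality).** The mechanism is individually rational at a BNE if every type of every worker has nonnegative expected utility there.

## 4 Payment Mechanism

Theseus has positive parameters $a_s,b_s$ for each worker. For a participant $s$, it draws a *reference worker* $r$ uniformly from the other participants, and pays
$$p_s=b_s-\frac{a_s}{M}\sum_{m=1}^M\big(X_m^s-X_m^r\big)^2. \tag{1}$$

As in the analysis of [1], this payment is not truncated at zero, and a participant's expected utility is evaluated given that she has a reference worker. One way to realize the latter convention is to cancel the round, before any sensing, if fewer than two workers sign up. This multiplies all of a worker's expected utilities by the probability that someone else signs up. That probability is positive in every profile considered below, so best responses are unaffected.

## 5 Parameterization

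We first treat the scenario in which the platform knows the cost coefficients (Section 5.1), and then the one in which it knows only bounds on them (Section 5.2).

### 5.1 Complete Information Scenario

#### 5.1.1 Parameter Selection

Fix a threshold $\Delta\in[\underline\delta,\overline\delta]$ with $F(\Delta)>0$, so that $A(\Delta)$ is defined. The hypotheses of [1, Theorem 1] are that, for every worker $s$,
$$a_s\ge \frac{c_{s,1}}{2\underline\delta}, \tag{2}$$
$$b_s=a_s\big(\Delta^2+A(\Delta)\big)-c_{s,1}\Delta+c_{s,2}. \tag{3}$$

#### 5.1.2 Analysis

We now state and prove the main theorem.

**Theorem 1** (Jin, Su, and Nahrstedt). *Under Conditions (2) and (3), the profile*
$$\delta_s^*=\begin{cases}\tau_s,&\tau_s\le\Delta,\\ \bot,&\tau_s>\Delta\end{cases}$$
*is a BNE.*

*Proof.* Fix a worker $s$ and her type. Since errors are independent and centered, sensing at level $z$ has expected utility
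$$U_s(z)=b_s-a_s(z^2+V_s)-C_s(z),\qquad V_s=\mathbb E[\delta_r^2]. \tag{4}$$
Let the others follow $\delta^*$. Types are independent, so conditioning on who participates and who is drawn as $r$ constrains $\tau_r$ only by $\tau_r\le\Delta$. Hence $V_s=A(\Delta)$, and Condition (3) says that $U_s(\Delta)=0$.

We may therefore give the action $\bot$ the label $\Delta$. Every action now has a label $z\in[\tau_s,\overline\delta_s]\cup\{\Delta\}$ and utility $U_s(z)$, and the prescribed action has the smallest label, $y=\min\{\tau_s,\Delta\}$. Condition (2) gives $c_{s,1}\le 2a_sy$, so every label $z$ satisfies
$$U_s(y)-U_s(z)=(z-y)\big(a_s(z+y)-c_{s,1}\big)\ \ge\ a_s(z-y)^2\ \ge\ 0. \tag{5}$$
Thus no deviation is profitable. ∎

The proof does not assume that the worker can sense at level $\Delta$. It uses only that the polynomial $U_s$ vanishes there.

For comparison, the proof in [1] computes the utility given the reference worker's action, finds the vertex of the resulting parabola, and compares it with the feasible interval. It then substitutes the maximizer, averages over the reference worker, and determines the sign of the result on each side of $\Delta$. Here, Inequality (5) simultaneously rules out shirking by a participant, leaving by a participant, and entry at any effort level by a nonparticipant. It also measures what each deviation loses.

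**Corollary 1.** *At the BNE of Theorem 1, every type $\tau_s\ne\Delta$ has a unique best response. A participant has expected utility at least $a_s(\Delta-\tau_s)^2$, and loses at least $a_s(z-\tau_s)^2$ by sensing at level $z$ instead. In particular, Theseus is individually rational.*

*Proof.* If $\tau_s\neq\Delta$, only the prescribed action has label $y$, so (5) gives a positive loss for every other action. The two bounds are (5) with $y=\tau_s$, applied to the labels $\Delta$ and $z$. A nonparticipant has utility zero. ∎

Since the proof never locates a stationary point, the shape of the cost matters very little.

**Corollary 2.** *Theorem 1 and Corollary 1 hold for arbitrary costs $C_s:[\underline\delta,\infty)\to\mathbb R$ if Conditions (2) and (3) are replaced by*
$$C_s(y)-C_s(z)\le 2a_sy(z-y)\quad\text{for all } z\ge y\ge\underline\delta,$$
$$b_s=a_s\big(\Delta^2+A(\Delta)\big)+C_s(\Delta).$$
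*The first requirement holds for every $L$-Lipschitz cost once $a_s\ge L/(2\underline\delta)$.*

*Proof.* Again $U_s(\Delta)=0$, and (5) becomes
$$U_s(y)-U_s(z)\ge a_s(z^2-y^2)-2a_sy(z-y)=a_s(z-y)^2. \qquad ∎$$

### 5.2 Incomplete Information Scenario

#### 5.2.1 Parameter Selection

Suppose that the platform knows only that $c_{s,1}\in[\underline c_1,\overline c_1]$ and $c_{s,2}\in[\underline c_2,\overline c_2]$. For $\underline\delta\le\Delta_l<\Delta_h\le\overline\delta$, the conditions imposed in [1] are, for every $s$,
$$a_s\ge\frac{\overline c_1}{2\underline\delta}, \tag{6}$$
$$b_s\le a_s\big(\Delta_h^2+A(\Delta_h)\big)-\overline c_1\Delta_h+\underline c_2, \tag{7}$$
$$b_s\ge a_s\big(\Delta_l^2+A(\Delta_h)\big)-\underline c_1\Delta_l+\overline c_2. \tag{8}$$
According to [1, Theorem 6], these conditions give a BNE in which
$$\delta_s^*=\tau_s\ \text{ if }\tau_s\le\Delta_l,\qquad \delta_s^*=\bot\ \text{ if }\tau_s>\Delta_h. \tag{9}$$

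#### 5.2.2 Analysis

Condition (6) does ensure that participants exert maximum effort. Indeed, (4) holds against any strategies of the others, and $V_s$ cancels in (5), which we may apply with $y=\tau_s$ and any sensing level $z$.

The difficulty concerns who participates. The proof in [1] takes $V_s=A(\Delta_h)$. However, some types below $\Delta_h$ may drop out. This makes the reference worker more accurate, which can attract types above $\Delta_h$. The next theorem shows that this does happen.

**Theorem 2.** *There is an instance that satisfies Conditions (6)–(8) and has no BNE satisfying (9).*

*Proof.* Take two workers with types uniform on $[1,4]$ and $\overline\delta_s=4$, so that $A(t)=(t^2+t+1)/3$. Let
$$C_1(z)=10-2z,\qquad C_2(z)=11-z,$$
with $[\underline c_1,\overline c_1]=[1,2]$ and $[\underline c_2,\overline c_2]=[10,11]$. Set $\Delta_l=2$, $\Delta_h=3$, $a_s=1$, and $b_s=13+A(3)$. Conditions (6)–(8) all hold with equality, and (4) gives
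$$U_1(z)=(3-z)(1+z)+A(3)-V_1,$$
$$U_2(z)=(2-z)(1+z)+A(3)-V_2.$$

Suppose that a BNE satisfies (9). Both functions are strictly decreasing on $[1,4]$. Hence worker $s$ plays her type below some cutoff $t_s\in[2,3]$ and drops out above it. Since $V_2\ge1$,
$$U_2(3)\le-4+\tfrac{13}{3}-1<0,$$
so $t_2<3$ by continuity. Then $V_1=A(t_2)<A(3)$, and therefore $U_1(3)>0$. Types of worker 1 slightly above $3$ thus strictly prefer to participate, contradicting (9). ∎

The failure does not depend on workers knowing each other's costs. Suppose that each privately and independently draws one of these two cost functions with equal probability. The second cost still has a cutoff below $3$, so (9) again forces $V_s<A(3)$. A worker with the first cost then gives the same contradiction.

To repair the statement, we replace $A(\Delta_h)$ by $A(\Delta_l)$ in Condition (7):
$$b_s\le a_s\big(\Delta_h^2+A(\Delta_l)\big)-\overline c_1\Delta_h+\underline c_2. \tag{10}$$

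The cutoffs now have to be determined jointly. For this we use the *Poincaré–Miranda theorem* [9]: if $g:[l,h]^S\to\mathbb R^S$ is continuous and, for each $s$, $g_s(t)\ge0$ when $t_s=l$ and $g_s(t)\le0$ when $t_s=h$, then $g$ has a zero.

**Theorem 3.** *Suppose that $F(\Delta_l)>0$ and that Conditions (6), (8), and (10) hold. Then there is a BNE with cutoffs $t_s\in[\Delta_l,\Delta_h]$, in which worker $s$ plays $\tau_s$ if $\tau_s\le t_s$ and drops out otherwise. In particular, this BNE satisfies (9).*

*Proof.* Consider the profile with cutoffs $t\in[\Delta_l,\Delta_h]^S$. Conditioning as in Theorem 1 gives
$$V_s(t)=\sum_{r\ne s}\pi_{sr}(t)A(t_r),$$
where $\pi_{sr}(t)$ is the probability that $r$ is drawn, given that $s$ has a reference worker. Each $\pi_{sr}$ is a polynomial in the values $F(t_j)$ divided by
$$1-\prod_{j\ne s}\big(1-F(t_j)\big)\ge F(\Delta_l)>0.$$
The function $A$ is continuous and nondecreasing on $[\Delta_l,\Delta_h]$. Hence $V_s$ is continuous and takes values in $[A(\Delta_l),A(\Delta_h)]$.

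Define
$$g_s(t)=b_s-a_s\big(t_s^2+V_s(t)\big)-C_s(t_s).$$
Condition (8) gives $g_s(t)\ge0$ when $t_s=\Delta_l$, and Condition (10) gives $g_s(t)\le0$ when $t_s=\Delta_h$. Thus $g$ has a zero $t$. At the corresponding profile, $U_s(t_s)=0$ for every $s$. Give worker $s$'s action $\bot$ the label $t_s$. By Condition (6), Inequality (5) holds with $y=\min\{\tau_s,t_s\}$, so no deviation is profitable. ∎

Conditions (8) and (10) are compatible for all sufficiently large $a_s$ whenever
$$\Delta_h^2-A(\Delta_h)>\Delta_l^2-A(\Delta_l).$$
This holds for every uniform type distribution, including the one simulated in [1], because then $t^2-A(t)=(2t^2-t\underline\delta-\underline\delta^2)/3$ is strictly increasing for $t\ge\underline\delta$.

### 5.3 Summary of Parameterization

The two parameters have the same roles in both scenarios. The coefficient $a_s$ makes $U_s$ decreasing, and the constant $b_s$ positions its zero, which serves as the label for dropping out. With complete information the platform places that zero exactly at $\Delta$ (Theorem 1). With incomplete information the original conditions need not keep it in $[\Delta_l,\Delta_h]$ (Theorem 2), while the corrected conditions give a BNE at which it lies there (Theorem 3).

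## 6 Conclusion

Once dropping out is labeled by the threshold, the Theseus equilibrium asks every worker to choose her smallest label. Inequality (5) verifies this for all types and all deviations at once. It proves the main theorem of [1] at full strength, quantifies the incentives, and carries over to nonlinear costs and to a corrected incomplete information theorem.
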